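# Neural Operators for Global Fixed-Time Boundary Stabilization of Stop-and-go Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies neural operator (NO) boundary control of the nonlinear Aw–Rascle–Zhang (ARZ) model with relaxation, for initial states of any size, including shocks. Existing guarantees for NO backstepping of this model are proved for its linearization and need an accurate network. We analyze two schemes. The first uses NO-approximated backstepping gains, and we prove that it stabilizes the nonlinear model globally. The second adds a learned nonlinear correction to the backstepping law through a rate limiter. With the exact correction, every entropy solution equals the equilibrium after a time $T_0$ that is independent of the initial state. With an approximation error $\epsilon$ of any size, the deviation after time $T_0+jT_1$ is at most $\min\{1/2,C\epsilon\}^{2^j}$. Stability therefore needs no accuracy condition, and no residual error remains. The results are proved for fundamental diagrams that exclude vacuum, and extended to Greenshields' diagram by a limit argument.

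## 1. Introduction

Stop-and-go waves waste time and fuel on congested freeways, and a speed limit at the end of a road section is one of the few ways to act on them. The ARZ model (Aw and Rascle, 2000; Zhang, 2002) describes this traffic by two hyperbolic balance laws. Yu and Krstic (2019) stabilized its linearization in finite time by backstepping.

Bhan et al. (2023) proposed learning backstepping kernels with neural operators. Zhang et al. (2023, 2024) applied this to the ARZ model. They proved exponential stability of the linearization for kernels that are accurate in $C^1$, and practical stability for a learned control law. Vazquez and Krstic (2024) showed that for linear plants only the gain needs to be approximated, and that higher accuracy gives arbitrarily fast exponential decay. For learned nonlinear laws, Bhan et al. (2024) and Krstic (2026) obtain convergence to a residual set.

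Stabilization results for related nonlinear systems are mostly local. Coron et al. (2013) and Cao et al. (2026) treat small $H^2$ perturbations, and Coron et al. (2017) treat small BV solutions without source terms. Bressan and Coclite (2002) obtain doubly exponential decay of small BV solutions by open-loop control, and show that exact controllability can fail. Karafyllis et al. (2017) stabilize a different traffic model globally. The closest work is Strecker et al. (2022), whose predictive controller brings small Lipschitz solutions of $2\times2$ quasilinear systems to rest in finite time.

**Contributions.** Theorem 9 extends the main theorem of Zhang et al. (2023) to arbitrarily large entropy solutions of the nonlinear model. Our main result, Theorem 14, replaces exponential decay by convergence in a fixed time for the exact control law, and by doubly exponential decay for every learned approximation of it. To our knowledge, this is the first global finite-time stabilization result for the ARZ model with relaxation.

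Treating the learning error as a boundary input follows Vazquez and Krstic (2024). Predicting along the incoming characteristic follows Strecker et al. (2022), and nonsmooth boundary dynamics were used for finite-time stabilization by Perrollaz and Rosier (2014). The additional work here is to make every solution small and shock-free in a uniform time, and to keep the network from undoing this.

## 2. Background for nonlinear ARZ traffic control

The density $\rho$ and speed $v$ on the road $[0,L]$ satisfy
$$\partial_t\rho+\partial_x(\rho v)=0,\qquad \partial_t(\rho w)+\partial_x(\rho vw)=\rho F,\tag{1}$$
$$w=v-V(\rho),\qquad F=\frac{V(\rho)^+-v}{\tau}=-\frac{\min\{v,w\}}{\tau}.$$
Up to the jam density this is the usual model, with $F=-w/\tau$. Above it, the positive part makes drivers relax to zero speed rather than to a negative speed. The characteristic speeds are $v$ and $\lambda=v-P(\rho)$, where $P=-\rho V'(\rho)$.

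**Assumption 1.** $V\in C^2(0,\infty)$, $P$ is positive and nondecreasing, and $V(0^+)=+\infty$. The equilibrium $(\rho^\star,v^\star)$, $v^\star=V(\rho^\star)$, is congested: $\lambda_1:=v^\star>0$ and $\lambda_2:=P(\rho^\star)-v^\star>0$.

The condition $V(0^+)=+\infty$ excludes vacuum. Greenberg's logarithmic diagram satisfies it. So does Greenshields' diagram $v_f(1-(\rho/\rho_m)^\gamma)$ once $P$ is modified below an arbitrarily small cutoff density to be constant near zero. Corollary 15 removes the cutoff.

Put $q^\star=\rho^\star v^\star$, $r=\lambda_2/\lambda_1$, $t_f=L/\lambda_1+L/\lambda_2$, and
$$s=\frac{q^\star}{\rho},\quad W(s)=V\Big(\frac{q^\star}{s}\Big),\quad S=W^{-1},\quad g(v)=v-W(v),\quad Q(k,w)=\frac{q^\star k}{S(k-w)}.$$
Then $W'=P/s>0$, $W''<0$ and $W'(v^\star)=1+r$. The function $S$ is increasing and strictly convex on $\mathbb R$, and $\rho v=Q(v,w)$. The function $g$ is strictly convex, vanishes at $v^\star$, and has its minimum at some $v_c>v^\star$.

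**Definition 2.** An initial state is *admissible* if $\rho$ and $v$ have bounded variation and positive infima. An *entropy solution* with speed limit $u(t)$ is a distributional solution of (1) with the following properties. On bounded time intervals it is BV in $(x,t)$, continuous in time in $L^1$, and takes values in a compact subset of $(0,\infty)^2$. For a.e. $t$, all jumps of $v(\cdot,t)$ are downward, and the traces satisfy
$$\rho v=q^\star,\quad v\le v_c\qquad\text{at }x=0,\tag{2}$$
$$(v-u)\big(Q(k,w)-\rho v\big)\ge0\quad\text{for all $k$ between $v$ and $u$,}\qquad\text{at }x=L.\tag{3}$$

The equality in (2) is equivalent to $w=g(v)$. The inequality says that $\lambda\le0$, so only one characteristic enters at the inlet. Condition (3) is $v=u$ in the sense of Bardos et al. (1979). Since $\partial_vQ=-\rho\lambda/P$, for traces with $\lambda<0$ these conditions reduce to those of Zhang et al. (2023): $\rho v(0,t)=q^\star$ and $v(L,t)=u(t)$.

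The speed limit $u$ is $v^\star+U(t)$ clipped to $[u_{\min},u_{\max}]$. We fix $0<c_0\le u_{\min}<v^\star$ with $2c_0+2c_0^2/\lambda_2\le v^\star$, and take
$$\underline v=c_0e^{-2L/(\tau\lambda_2)},\qquad u_{\max}\ge v^\star+\frac{Lv^\star}{\tau\underline v}.\tag{4}$$

We write $\phi=(\rho-\rho^\star,v-v^\star)$, and $\|\cdot\|$ is the $L^\infty(0,L)$ norm. Units are fixed throughout. *Model constants* depend only on $L,\tau,\rho^\star$, the numbers just fixed, and the restriction of $V$ to $[q^\star/(2v_c),\infty)$. The letters $c,C$ denote positive model constants, and $\delta_0,b_0$ denote sufficiently small ones.

The linear design uses the variables
$$\tilde v=v-v^\star,\qquad \tilde w=e^{x/(\tau\lambda_1)}\Big(\tilde v+(\lambda_1+\lambda_2)\frac{\rho-\rho^\star}{\rho^\star}\Big).$$
With $a(x)=-\tau^{-1}e^{-x/(\tau\lambda_1)}$, its kernels solve
$$\lambda_2K^w_x-\lambda_1K^w_\xi=a(\xi)K^v,\quad K^v_x+K^v_\xi=0,\quad K^w(x,x)=\frac{-a(x)}{\lambda_1+\lambda_2},\quad K^v(x,0)=-K^w(x,0).\tag{5}$$
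(The argument $\xi$ of $a$ is misprinted as $x$ in Zhang et al. (2023).) The learned controller is
$$U(t)=\int_0^L\big(\hat K^w(L,\xi)\tilde w(\xi,t)+\hat K^v(L,\xi)\tilde v(\xi,t)\big)\,d\xi.\tag{6}$$
We recall the following result for comparison only.

**Theorem 3** (Zhang et al., 2023). *If $\hat K$ approximates $K$ in $C^1$ with sufficiently small error, then (6) exponentially stabilizes the linearized system in $L^2$.*

Our analysis uses the classical vehicle coordinates (Aw et al., 2002). Let
$$\theta(x,t)=\frac1{q^\star}\int_0^x\rho\,d\xi,\qquad \alpha=t-\theta.$$
The label $\alpha$ is constant along a vehicle and equals its entry time. The map $(x,t)\mapsto(\alpha,t)$ is bi-Lipschitz on bounded time intervals. With a dot denoting $\partial_t$ at fixed $\alpha$,
$$\dot s+v_\alpha=0,\qquad \dot w=F,\qquad \mathcal Dk:=k_t+\lambda k_x=\dot k+W'(s)k_\alpha.\tag{7}$$
Hence along a.e. vehicle, $w$ keeps its sign and $|w|$ does not increase. Its entry value is $\omega(\alpha):=g(v(0,\alpha))$. If $w\le v$ during the trip, then
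$$w=\omega(\alpha)e^{-(t-\alpha)/\tau}.\tag{8}$$

For a Lipschitz function $k(x,t)$, define the entropies of Kruzhkov (1970) type
$$\zeta^\pm=\rho\,\big(s-S(k-w)\big)^\pm,$$
$$\psi^\pm=v\zeta^\pm-q^\star(v-k)^\pm=\pm\mathbf 1_{\{\pm(v-k)>0\}}\,S(k-w)\big(Q(k,w)-\rho v\big).$$

**Lemma 4.** *Every entropy solution satisfies*
$$\partial_t\zeta^\pm+\partial_x\psi^\pm\le\mp\rho E\,\mathbf 1_{\{\pm(v-k)>0\}},\qquad E=k_\alpha+S'(k-w)(\dot k-F).\tag{9}$$
*On any interval $[t_0,t_1]$, the following comparisons hold.*

*(a) If $k\ge v$ at $t_0$, $k(L,t)\ge u(t)$, and $\mathcal Dk\ge F$ a.e. on $\{v>k\}$, then $v\le k$.*

*(b) If $k\le v$ at $t_0$, $k(L,t)\le u(t)$, $k(0,t)\le v_c$, and $\mathcal Dk\le F$ a.e. on $\{v<k\}$, then $v\ge k$.*

We call such functions upper and lower *barriers*.

*Proof.* Put $f=v-k$ and $h=s-S(k-w)$. These BV functions have the same sign and comparable size, and $f_\alpha+\dot h=-E$ by (7). By the BV chain rule (Ambrosio et al., 2000), the diffuse part of $(f^\pm)_\alpha+\partial_t(h^\pm)$ in vehicle coordinates is $\mp E\mathbf 1_{\{\pm f>0\}}$.

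At a jump with normal $(n_\alpha,n_t)$ we have $n_\alpha[v]+n_t[s]=0$ and $n_t[w]=0$. If $n_t=0$, then $[v]=0$ and the jump contributes nothing. Otherwise $[w]=0$, and $v$ decreases across the jump as $t$ increases. This is an admissible shock of the convex scalar law $v_\alpha+\partial_tS(v-w)=0$, so its contribution is nonpositive. Returning to $(x,t)$ gives (9).

Next we check the boundary fluxes. At $x=L$, (3) gives $\psi^+\ge0$ if $k\ge u$, and $\psi^-\ge0$ if $k\le u$. At $x=0$,
$$S(k-w)\big(Q(k,w)-\rho v\big)=q^\star\big(k-S(k-w)\big)\tag{10}$$
has the sign of $g(v)-g(k)$ if $k>0$, and is negative otherwise. As $g$ decreases on $(0,v_c]$, we get $\psi^+\le0$ there, and $\psi^-\le0$ if $k\le v_c$.

Suppose (a) fails. For small $\mu>0$, $M=\operatorname{ess\,sup}\,(v-k-\mu(t-t_0))$ is positive. Let $k_1=k+\mu(t-t_0)+M-\mu'$ with $0<\mu'<M$. On $\{v>k_1\}$ we have $v-k_1\le\mu'$, so the residual of $k_1$ satisfies
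$$E=S'(v-w)(\mathcal Dk_1-F)+O(\mu')\ge0$$
for small $\mu'$. By (9) and the boundary signs, $\int\zeta^+dx$ for $k_1$ stays zero. Hence $v\le k_1$, contradicting the definition of $M$. Part (b) is symmetric. ∎

The next lemma is the reason our convergence times do not depend on the initial state.

**Lemma 5.** *There is a model constant $T_a$ such that every entropy solution with $u(t)\in[u_{\min},u_{\max}]$ satisfies*
$$\underline v\le v\le C,\qquad g(v_c)\le w\le g(\underline v),\qquad \rho\le q^\star/\underline v\tag{11}$$
*for $t\ge T_a$. If $\|\phi(0)\|\le\delta_0$, then (11) holds for all $t\ge0$.*

*Proof.* Let $k_0=c_0e^{2(x-L)/(\tau\lambda_2)}$ and $k=k_0-(c_0-\underline v\,t/\tau)^+$. Then $k\le0$ initially, $k\le u_{\min}$ always, and $\mathcal Dk\le(1+2\lambda/\lambda_2)k_0/\tau$. Consider a point with $v<k$.

- If $\rho\ge\rho^\star$, then $\lambda\le-\lambda_2$, so $\mathcal Dk\le-k_0/\tau\le-v/\tau\le F$.
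- If $\rho<\rho^\star$, then $\lambda\le c_0$, so $\mathcal Dk\le(c_0+2c_0^2/\lambda_2)/\tau\le(v^\star-c_0)/\tau\le F$.

So $k$ is a lower barrier, and $v\ge\underline v$ for $t\ge\tau c_0/\underline v$. From $t_0=(\tau c_0+L)/\underline v$ on, every vehicle on the road entered with speed in $[\underline v,v_c]$. This gives the bounds on $w$. The bound on $\rho$ follows from $W(s)=v-w\ge W(\underline v)$.

Now take $C'\ge\max\{u_{\max},1+\sup P,\sup F\}$, with suprema over $t\ge t_0$, and
$$k=C'(1+x)+\frac{1+x}{t-t_0+\mu}.$$
For small $\mu>0$ we have $k\ge v$ at $t_0$. On $\{v>k\}$ we have $\lambda\ge1+(1+x)/(t-t_0+\mu)$, so $\mathcal Dk\ge C'\ge F$. Thus $v\le(C'+1)(1+L)$ for $t\ge t_0+1$.

For small data, use the barriers $k_0$ and $C'(1+x)$ from $t=0$. ∎

On the set (11), $|\phi|$ and $|v-v^\star|+|w|$ are equivalent up to model constants.

## 3. Global stabilization with NO-approximated kernels

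We first solve the kernel equations. Let
$$z(x,t)=\frac1{\rho^\star}\int_0^x(\rho-\rho^\star)\,d\xi=v^\star\theta-x,\qquad Z(t)=z(L,t).$$

**Lemma 6.** *The solution of (5) is*
$$K^w=\frac{e^{-\xi/(\tau\lambda_1)}}{\tau(\lambda_1+\lambda_2)},\qquad K^v=-\frac1{\tau(\lambda_1+\lambda_2)}.$$
*The backstepping variable is $\beta=v-v^\star-z/\tau$, and the exact backstepping law is $U=Z/\tau$.*

*Proof.* Substitution verifies (5), and $K^w\tilde w+K^v\tilde v=(\rho-\rho^\star)/(\tau\rho^\star)$. ∎

The exact linear law thus feeds back the excess number of vehicles. We write every controller as
$$U=Z/\tau+d.$$
Since $\dot z=v^\star-v$ and $z_\alpha=s-v^\star$, (7) gives
$$\mathcal Dz=-(B+w),\qquad \mathcal D\theta=1-W'(s),\qquad B(s):=W(s)+W'(s)(v^\star-s)-v^\star.\tag{12}$$
We have $B(v^\star)=0$ and $B'=(v^\star-s)W''$. So $B$ is positive except at $v^\star$, is $O(|\phi|^2)$ near $v^\star$, and increases for $s>v^\star$. Also $B(v_c)=-g(v_c)$.

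Fix $s_1=(v^\star+v_c)/2$ and $c_1=B(s_1)/2$. Considering $s\le s_1$ and $s\ge s_1$ separately gives $c_2>0$ with
$$B(s)+c_1\big(W'(s)-1\big)\ge c_2\qquad\text{for all }s>0.\tag{13}$$

**Lemma 7.** *For each $b\in(0,b_0]$ there is a time $t_b$, depending only on $b$ and the model, such that every entropy solution with $|d|\le b$ on $[T_a,\infty)$ satisfies $\|\phi(t)\|\le Cb$ for $t\ge t_b$.*

*Proof.* We work on $t\ge T_a$, where $0\le\theta\le L/\underline v$ and $-L\le z\le Lv^\star/\underline v$. "Eventually" means after a time depending only on $b$ and the model. Each step starts once the previous conclusions hold.

*Step 1: eventually $\beta\ge-b$.* Let
$$k=v^\star+\frac z\tau+\min\Big\{-b,\ \frac{c_1\theta+c_2(t-T_a)}\tau-C\Big\},$$
with $C$ so large that $k\le0$ at $T_a$. We have $k(0,t)\le v^\star$, and (4) gives $k(L,t)\le v^\star+Z/\tau-b\le u$. By (12) and (13), $\mathcal Dk\le-w/\tau\le F$. So $k$ is a lower barrier, and the minimum eventually equals $-b$.

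*Step 2: eventually $w\le Cb$ and $z\le\tau b$.* At the inlet, $v^\star-b\le v\le v_c$, so $\omega\le Cb$. For small $b_0$, all new vehicles have $w\le Cb\le\underline v$ and obey (8). They enter with $z=0$, and $\dot z=-\beta-z/\tau\le b-z/\tau$. The old vehicles leave within time $L/\underline v$.

*Step 3: eventually $Z\ge-Cb$.* By (3), and because $Q(k,w)$ increases with $w$ for $k>0$,
$$\rho v(L,t)\le\sup_{0<k\le u}Q(k,Cb).$$
On $[0,v^\star]$ we have $\partial_kQ(k,0)\ge c$, and therefore $Q(k,Cb)\le q^\star-c(v^\star-k)+C'b$. If $Z<-\tau b$, then
$$v^\star-u\ge\min\{v^\star-u_{\min},\,-Z/\tau-b\}\ge c(-Z-\tau b),$$
where we used $Z\ge-L$. Since $\rho^\star Z'=q^\star-\rho v(L,t)$, we obtain $Z'\ge-cZ-Cb$ whenever $Z<-\tau b$. The claim follows. In particular, $\theta(L,t)\ge L/(2v^\star)$.

*Step 4: eventually $|z|\le Cb$ and $\int_t^{t+1}|\omega|\le Cb$.* Concavity gives $W(s)\le v^\star+(1+r)(s-v^\star)$. Hence along a.e. line $d\alpha/dt=1+r$,
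$$\frac{dz}{dt}=v^\star-v+(1+r)(s-v^\star)\ge-w\ge|w|-Cb.$$
On these lines $\theta$ decreases at rate $r$. Followed backward, they reach the outlet in bounded time, so Step 3 gives $z\ge-Cb$.

Integrating over the part of a line with $0<\theta<L/(2v^\star)$ now gives $\int|w|\,dt\le Cb$. By (8), this bounds $\int|\omega|$ by $Cb$ on every late interval of a fixed length.

*Step 5: eventually $v\le v^\star+Cb$.* Fix a late time $t_0$. Let $C_2=1+c_1L/\underline v$, and work on $[t_0,t_0+T'+1]$ with $T'=(C_2+1)/c_2$. Define
$$\chi_0=\tau b-z+\frac{2}{W'(2v_c)}\int_{\alpha(L,t_0)}^{\alpha}|\omega|.$$
By Steps 2 and 4, $0\le\chi_0\le Cb$. Moreover,
$$\mathcal D\chi_0=B+w+\frac{2W'(s)}{W'(2v_c)}|\omega|.$$
If $s\le2v_c$, this is at least $B+|w|$. If $s>2v_c$, then $|w|\le B(v_c)<B(2v_c)\le B(s)$, so it is at least $c(B+|w|)$. A fixed multiple $\chi$ of $\chi_0$ therefore satisfies
$$\mathcal D\chi\ge B+|w|,\qquad 0\le\chi\le Cb\le1.$$

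Let $N$ be the upper bound for $v$ in (11), and put
$$k=v^\star+2b+\frac\chi\tau+N\big(\chi-c_1\theta-c_2(t-t_0)+C_2\big)^+.$$
At $t_0$ we have $k\ge N\ge v$. At the outlet, $u\le v^\star+2b\le k$. By (13), $\mathcal Dk\ge|w|/\tau\ge F$. So $k$ is an upper barrier. Its last term vanishes for $t\ge t_0+T'$, and $t_0$ was arbitrary, which proves the claim.

Finally, $v=v^\star+\beta+z/\tau\ge v^\star-Cb$. Thus $|v-v^\star|\le Cb$, so $|\omega|\le Cb$, and eventually $|w|\le Cb$. ∎

From now on $T=4t_f$. When $\|\phi\|\le\delta_0$, we have $\lambda\le-\lambda_2/2$, $v\ge\lambda_1/2$, $F=-w/\tau$ and $v(L,t)=u$. If also $|d|\le b_0$, the clipping of $u$ is inactive.

**Lemma 8.** *(a) If $\|\phi\|\le m\le\delta_0$ and $|d|\le b\le b_0$ on $[t_0,t_0+T]$, then $\|\phi(t_0+T)\|\le C(b+m^2)$.*

*(b) If $\|\phi(0)\|\le\delta_0$ and $|d(t)|\le b_0\sup_{[0,t]}\|\phi\|$ for all $t$, then $\|\phi(t)\|\le Ce^{Ct}\|\phi(0)\|$.*

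*Proof.* (a) Since $0\le B\le Cm^2$, (12) shows that for large $N$ the functions
$$v^\star+\frac z\tau\pm\Big[b+Cm^2(t-t_0)+N\Big(2L-x-\frac{\lambda_2}2(t-t_0)\Big)^+\Big]$$
are barriers. So $|\beta|\le C(b+m^2)$ for $t\ge t_0+4L/\lambda_2$. Every vehicle present at $t_0+T$ entered after that time. The same bound therefore holds for $w$, because $\omega=g(v^\star+\beta(0,\cdot))$, and for $z$, because $\dot z=-\beta-z/\tau$.

(b) Let $n(t)=\sup_{[0,t]}\|\phi\|$. By Lemma 5, $|F|+|Z'|\le Cn$. On $[0,t_1]$, use the barriers
$$v^\star\pm\Big(n(0)+\sup_{[0,t_1]}|u-v^\star|+C\int_0^tn\Big).$$
We also have $|u-v^\star|\le|Z|/\tau+|d|$ and $|w|\le C(n(0)+\sup|v-v^\star|)$. Together these give
$$n(t_1)\le C\Big(n(0)+b_0n(t_1)+\int_0^{t_1}n\Big).$$
Take $Cb_0\le1/2$ and apply Gronwall's inequality. ∎

We say that a closed loop is *globally stable with rate $\eta$* if there is $M$, independent of the solution, such that every entropy solution satisfies
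$$\|\phi(t)\|\le Me^{-\eta t}\min\{1,\|\phi(0)\|\}\tag{14}$$
for $t\ge T_a$, and for all $t\ge0$ when $\|\phi(0)\|\le\delta_0$.

**Theorem 9.** *Under Assumption 1 there are model constants $\epsilon_0,C$, with $C\epsilon_0<1$, such that the following holds. Let the gains $\hat K^w(L,\cdot),\hat K^v(L,\cdot)$ be bounded and within $\epsilon\in(0,\epsilon_0]$ of the exact gains in $L^1(0,L)$. Then (1)–(3) under (6) has a global entropy solution for every admissible initial state, and is globally stable with rate*
$$\eta=\frac1{4t_f}\ln\frac1{C\epsilon}.$$

*Proof.* Existence is proved in the Appendix. By Lemma 6, $|d|\le C\epsilon\|\phi\|$. Put $m(t)=\sup_{t'\ge t}\|\phi(t')\|$. Lemmas 5 and 7 give $m(t_1)\le C\epsilon$ at a time $t_1\geq T_a$ independent of the solution. Lemma 8(a) then gives
$$m(t+T)\le C\epsilon\,m(t),\qquad t\ge t_1.$$
Since $C\epsilon<1$, $m(t_1)$ equals the supremum of $\|\phi\|$ on $[t_1,t_1+T]$. So it suffices to prove (14) for $t\le t_1+T$. This follows from Lemma 8(b) if $\|\phi(0)\|\le\delta_0$, and from Lemma 5 otherwise. ∎

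## 4. NO-approximated fixed-time control law

We now identify the part of the control that linear kernels miss. Consider a Lipschitz solution with $\|\phi\|\le\delta_0$. It satisfies $\mathcal Dv=-w/\tau$, so (12) gives the nonlinear target equation
$$\mathcal D\beta=B/\tau.$$
Both equations hold along almost every characteristic $dx/dt=\lambda$, and by continuity along all of them.

Let $\Gamma_\sigma$ be the characteristic leaving the outlet at time $\sigma$, written as $t=\vartheta(x;\sigma)$. It reaches the inlet within time $T$. If $v(L,t)=v^\star+Z/\tau+d$, then
$$v\big(0,\vartheta(0;\sigma)\big)-v^\star=d(\sigma)+\frac1\tau\int_{\Gamma_\sigma}B\,dt.\tag{15}$$
The correction $d$ should cancel the integral.

**Definition 10.** Let $\mathcal S$ be the set of solutions of (1)–(2) on $[0,L]\times[0,T]$ for which $\phi$ is bounded by $\delta_0$ and $\delta_0$-Lipschitz. No outlet condition is imposed. Let $\mathcal A$ be the set of their initial states. The *correction operator* $\mathcal H:\mathcal A\to\mathbb R$ is
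$$\mathcal H(\phi(0))=-\frac1\tau\int_{\Gamma_0}B\,dt.$$

**Lemma 11.** *The set $\mathcal A$ is compact in $L^2$. The operator $\mathcal H$ is well defined and continuous, and $|\mathcal H(\phi_0)|\le\|\phi_0\|_{L^2}^{5/4}$. For every $\epsilon>0$ there is a neural network $\hat{\mathcal H}$, acting on finitely many cell averages, with $\sup_{\mathcal A}|\hat{\mathcal H}-\mathcal H|<\epsilon$.*

*Proof.* Take two solutions in $\mathcal S$. Let $\Delta$ be the triangle bounded by $t=0$, $x=0$ and the curve $\Gamma_0$ of the first solution. Backward characteristics of that solution stay in $\Delta$. They end at $t=0$ or, for vehicle paths, at the inlet, where $w=g(v)$.

Let $m_v(t)$ and $m_w(t)$ be the largest differences in $v$ and $w$ on $\Delta$ up to time $t$. Subtracting the equations and integrating along these characteristics gives
$$m_v(t)\le m_v(0)+C\int_0^t(m_v+m_w),\qquad m_w(t)\le m_w(0)+Cm_v(t)+C\int_0^t(m_v+m_w).$$
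Hence $|\phi_1-\phi_2|\le C\|\phi_1(0)-\phi_2(0)\|$ on $\Delta$. Equal initial states thus give the same curve $\Gamma_0$ and the same integral.

Comparison with the equilibrium gives $|\mathcal H(\phi_0)|\le C\|\phi_0\|^2$. A small $1$-Lipschitz function satisfies $\|\phi_0\|^3\le8\|\phi_0\|_{L^2}^2$. So $|\mathcal H(\phi_0)|\le C\|\phi_0\|_{L^2}^{4/3}$, which gives the stated bound for small $\delta_0$.

By the Arzelà–Ascoli theorem, $\mathcal S$ is compact for uniform convergence, and the integral is continuous on $\mathcal S$. The continuous surjection $\mathcal S\to\mathcal A\subset L^2$ is then a quotient map. So $\mathcal A$ is compact and $\mathcal H$ is continuous.

The last claim follows by the argument of Chen and Chen (1995). Extend $\mathcal H$ continuously to $L^2$, and let $\Pi_n$ average over $n$ equal cells. By compactness, $\mathcal H\circ\Pi_n\to\mathcal H$ uniformly on $\mathcal A$. Each $\mathcal H\circ\Pi_n$ is a continuous function of $2n$ numbers. Networks with one hidden layer and a continuous nonpolynomial activation approximate such functions uniformly on compact sets (Leshno et al., 1993). ∎

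In particular, $\mathcal H$ depends only on the current state. Without a correction, the finite-time convergence of the linear design is lost, even with exact kernels.

**Proposition 12.** *Let $d\equiv0$. A Lipschitz solution with $\|\phi\|\le\delta_0$ that reaches the equilibrium in finite time and stays there is identically at equilibrium.*

*Proof.* Let $\sigma_0\ge0$ be minimal such that $\phi=0$ on $\Gamma_\sigma$ for all $\sigma\ge\sigma_0$. Every vehicle on the road at a time $t\ge\sigma_0$ meets one of these curves, so it has $w\equiv0$. Hence $v(0,t)=v^\star$ and $\mathcal Dv=0$ for $t\ge\sigma_0$, which gives $\phi(t)=0$ for $t\ge\sigma_0$.

Suppose $\sigma_0>0$. For all slightly smaller $\sigma$, the left side of (15) vanishes. Then $B=0$, that is $\rho=\rho^\star$, on $\Gamma_\sigma$. On that curve $\mathcal Dv=-(v-v^\star)/\tau$, and $v=v^\star$ at its end. So $\phi=0$ on $\Gamma_\sigma$, contradicting minimality. ∎

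The operator $\mathcal H$ is defined only on Lipschitz states. The next lemma shows that a slowly varying speed limit produces such states.

**Lemma 13.** *Suppose that for $t\ge t_0$ an entropy solution has $\|\phi\|\le\delta\le\delta_0$ and $u$ is $\delta$-Lipschitz. Then $\phi$ is $C\delta$-Lipschitz on $[0,L]\times[t_0+C,\infty)$.*

*Proof.* For $\alpha\ge t_0$, formula (8) holds with $|\omega|\le C\delta$, and we use it to define $w(\alpha,t)$ for all $t$. This function is smooth in $t$, and no regularity in $\alpha$ will be needed. The outlet label $\alpha_L(t)=\alpha(L,t)$ satisfies $\alpha_L'=1+O(\delta)$ and $t-\alpha_L(t)=L/v^\star+O(\delta)$.

For each $\sigma$ with $\alpha_L(\sigma)\ge t_0$, solve the Carathéodory system
$$\partial_\alpha\Theta=S'\big(\Xi-w(\alpha,\Theta)\big),\qquad \partial_\alpha\Xi=-\frac{w(\alpha,\Theta)}\tau\,\partial_\alpha\Theta,$$
starting from $(\Theta,\Xi)=(\sigma,u(\sigma))$ at $\alpha=\alpha_L(\sigma)$, on an interval of length $2(1+r)L/(rv^\star)$. There $\Xi=v^\star+O(\delta)$ and $\partial_\alpha\Theta=(1+r)^{-1}+O(\delta)$. So the curve $t=\Theta$ crosses the inlet $t=\alpha$ before the interval ends.

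Compare two nearby starting times $\sigma<\sigma'$. At $\alpha=\alpha_L(\sigma')$, the differences are
$$\Delta\Theta=\Big(\frac r{1+r}+O(\delta)\Big)(\sigma'-\sigma),\qquad \Delta\Xi=O(\delta)(\sigma'-\sigma).\tag{16}$$
They satisfy
$$|\partial_\alpha\Delta\Theta|\le C\big(|\Delta\Xi|+\delta|\Delta\Theta|\big),\qquad |\partial_\alpha\Delta\Xi|\le C\delta\big(|\Delta\Xi|+|\Delta\Theta|\big).$$
Gronwall's inequality bounds both differences by $C(\sigma'-\sigma)$. Inserting this in the second inequality, and the result in the first, shows that (16) persists.

Thus $(\alpha,\sigma)\mapsto(\alpha,\Theta)$ is bi-Lipschitz, and its image covers the whole trip of every vehicle with $\alpha\ge t_0+C$. The function $k(\alpha,\Theta)=\Xi$ is $C\delta$-Lipschitz, equals $u$ at the outlet, and has $E=0$ in (9). It is defined on the whole road from a time $t_1\le t_0+C$.

For this $k$, put $\zeta=\zeta^++\zeta^-$ and $\psi=\psi^++\psi^-$. Both vanish at $x=L$, and
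$$\partial_t\zeta+\partial_x\psi\le0,\qquad \psi=\big(-\lambda_2+O(\delta)\big)\zeta\le-\tfrac12\lambda_2\zeta.$$
Integrating over the part of the road with $x>L-\lambda_2(t-t_1)/2$ gives $\zeta=0$ there. So $v=k$ for $t\ge t_1+2L/\lambda_2$. Then $\omega=g(v(0,\cdot))$ is $C\delta$-Lipschitz. After one more trip, (8) shows the same for $w$, and hence for $\rho$. ∎

We now define the controller. Given a continuous map $\hat{\mathcal H}:L^2(0,L)^2\to\mathbb R$, let $y(t)$ be $\hat{\mathcal H}(\phi(t))$ clipped to $[-\ell(t),\ell(t)]$, where $\ell=\min\{\kappa,\|\phi\|_{L^2}^{5/4}\}$. Set
$$U=\frac Z\tau+d,\qquad d'\in\kappa\operatorname{Sgn}(y-d),\qquad d(0)=0,\tag{17}$$
with $\operatorname{Sgn}(0)=[-1,1]$. This is a rate limiter: $d$ follows $y$ at speed at most $\kappa$.

**Theorem 14.** *Under Assumption 1 there are model constants $\kappa,T_0,T_1,C$ with the following property. Let $\hat{\mathcal H}$ be any continuous map, and let $\epsilon=\sup_{\mathcal A}|\hat{\mathcal H}-\mathcal H|$. For every admissible initial state, (1)–(3) under (17) has a global entropy solution. Moreover:*

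*(i) Every entropy solution is Lipschitz for $t\ge T_0$.*

*(ii) Every entropy solution satisfies*
$$\|\phi(t)\|\le\min\{\tfrac12,C\epsilon\}^{2^j}\qquad\text{for }t\ge T_0+jT_1,\quad j=0,1,2,\dots$$
*In particular, if $\epsilon=0$, then $(\rho,v)\equiv(\rho^\star,v^\star)$ for $t\ge T_0$.*

*(iii) The closed loop is globally stable with every rate $\eta>0$.*

*Proof.* Existence is proved in the Appendix. We choose $\kappa$ small in the course of the proof. The constants $C$ do not depend on it.

*Step 1: discontinuities disappear.* We have $|d(t)|\le\sup_{[0,t]}|y|\le\kappa$. By Lemma 7, $\|\phi\|\le C\kappa$ for $t\ge t_\kappa$. Then $|u'|\le|Z'|/\tau+\kappa\le C\kappa$. By Lemma 13, $\phi$ is $C\kappa$-Lipschitz after a time $t_1$ that is independent of the solution and of $\hat{\mathcal H}$. This proves (i).

*Step 2: the limiter tracks the exact correction.* For $\sigma\ge t_1$, the solution shifted by $\sigma$ belongs to $\mathcal S$. So $\phi(\sigma)\in\mathcal A$, and $\mathcal H$ can be evaluated along the actual trajectory:
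$$H(\sigma):=\mathcal H(\phi(\sigma))=-\frac1\tau\int_0^L\frac B{|\lambda|}\big(x,\vartheta(x;\sigma)\big)\,dx.$$
Since $\partial_x\vartheta=1/\lambda$, the map $\sigma\mapsto\vartheta(x;\sigma)$ is $C$-Lipschitz. Since $B=O(\kappa^2)$ and $B'=O(\kappa)$, the function $B/|\lambda|$ is $C\kappa^2$-Lipschitz. Therefore
$$|H|+|H'|\le C\kappa^2\le\kappa/2.$$

With Lemma 11 this gives $|H|\le\ell$. Clipping thus does not increase the error, and $|y-H|\le\epsilon$. Wherever $d-H>\epsilon$, we have $d>y$ and so $(d-H)'\le-\kappa/2$. The case $d-H<-\epsilon$ is symmetric. As $|d-H|\le3\kappa/2$, we conclude that
$$|d-H|\le\epsilon\qquad\text{for }t\ge t_1+3.$$

*Step 3: the state is of order $\epsilon$ after a fixed time.* The right side of (15) is $d(\sigma)-H(\sigma)$. Hence $|v(0,t)-v^\star|\le\epsilon$ for $t\ge t_1+3+T$. By (8), $|w|\le C\epsilon$ for $t\ge T_0:=t_1+3+2T$. Integrating $\mathcal Dv=-w/\tau$ forward to the inlet gives $|v-v^\star|\le C\epsilon$ on the whole road. With $m(t)=\sup_{t'\ge t}\|\phi(t')\|$, we have shown
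$$m(T_0)\le C\min\{\kappa,\epsilon\}.$$

*Step 4: doubly exponential decay.* Let $t\ge T_0$. On $[t,\infty)$ we have $|y|\le Cm(t)^{5/4}$. Since $|d(t)|\le\kappa$, the same bound holds for $d$ on $[t+1,\infty)$. Lemma 8(a) gives a model constant $C_1\ge1$ with
$$m(t+T+1)\le C_1m(t)^{5/4},\qquad\text{that is,}\qquad C_1^4m(t+T+1)\le\big(C_1^4m(t)\big)^{5/4}.\tag{18}$$
Choose $\kappa$ so that $C_1^4m(T_0)\le1/2$. Since $(5/4)^4>2$, iteration proves (ii) with $T_1=4(T+1)$.

*Step 5: stability.* We have $|y|\le\kappa^{1/5}\|\phi\|_{L^2}\le b_0\|\phi\|$, so Lemma 8(b) applies to small data. Given $\eta$, (ii) and (18) yield $m(t+T+1)\le e^{-\eta(T+1)}m(t)$ after a time independent of the solution. The end of the proof of Theorem 9 now gives (iii). ∎

Stability comes from the vehicle count and the limiter. The accuracy of the network determines how close the state is to equilibrium at the fixed time $T_0$.

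**Corollary 15.** *Let $V$ be Greenshields' diagram with a congested equilibrium, and use (17). Statements (i)–(iii) hold for all entropy solutions whose density stays bounded away from zero.*

*For every admissible initial state, the solutions constructed for the cut-off diagrams converge along a subsequence as the cutoff tends to zero. The limit is a global weak solution of (1), with $\rho\ge0$ and inflow $q^\star$, that satisfies the same estimates.*

*If $\|\phi(0)\|$ is small, there is a global entropy solution with $F=(V(\rho)-v)/\tau$ and $v(L,t)=v^\star+U(t)$ at all times.*

*Proof.* For cutoffs below $q^\star/(2v_c)$, the model constants and $\mathcal H$ do not depend on the cutoff. A solution with density bounded away from zero also solves a cut-off problem, which proves the first claim.

The Appendix bounds $v$, $w$, their variations and the wave speeds independently of the cutoff. The inverse diagrams converge uniformly to the Greenshields inverse, extended by zero above $v_f$. Helly's theorem gives a subsequence converging in $L^1$, locally uniformly in time. The weak equations and the estimates pass to the limit.

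For small data, (iii) keeps the solution near equilibrium. There the cutoff, the positive part in $F$ and the clipping of $u$ are all inactive. ∎

## 5. Benchmark example

Zhang et al. (2023) take $L=500$ m, $v_f=40$ m/s, $\rho_m=160$ veh/km, $\rho^\star=120$ veh/km, $\tau=60$ s and $\gamma=1$. Then $\lambda_1=10$ m/s, $\lambda_2=20$ m/s, $t_f=75$ s and $W(s)=40-300/s$. It follows that $B=30(\rho/\rho^\star-1)^2$ m/s.

If $N(t)$ is the number of vehicles on the road, the two parts of the control, in m/s, are
$$\frac Z\tau=\frac{N(t)-60}{7.2},\qquad \mathcal H=-\frac12\int_{\Gamma_0}\Big(\frac\rho{\rho^\star}-1\Big)^2dt.$$
The first raises the speed limit by $0.5$ km/h for each excess vehicle. The second lowers it according to the squared density deviation that the control wave will meet. A training label for $\mathcal H$ requires one simulation over a single wave crossing, about $25$ s of traffic time. We report no numerical experiments.

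## 6. Conclusion

The ARZ backstepping law is a vehicle-count feedback, and accurate NO approximations of its gains stabilize the nonlinear model globally. Adding the exact nonlinear correction through a rate limiter brings every entropy solution to equilibrium in a fixed time. Any learned approximation of that correction gives doubly exponential convergence.

Several questions remain open. The constants $\kappa$, $T_0$ and $u_{\max}$ are conservative. The estimates cover every entropy solution, but uniqueness is not proved. For Greenshields' diagram, solutions that pass through vacuum are covered only as limits of vacuum-free ones.

## Appendix. Existence of closed-loop solutions

We use the random choice method of Glimm (1965) in the variables $(v,w)$, in which Riemann solutions do not increase variation (compare Temple, 1983). It suffices to construct a solution on a time interval of length one and repeat.

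*The scheme.* The Riemann problem with states $(v_l,w_l)$ and $(v_r,w_r)$ is solved by a shock or rarefaction to $(v_r,w_l)$, followed by a contact of speed $v_r>0$. The middle state exists because $S$ is defined on $\mathbb R$. Both $v$ and $w$ are monotone across this solution.

Take cells $1,\dots,J$. Add the ghost state $(v_0,g(v_0))$ with $v_0=\min\{v_1,v_c\}$ on the left, and $(u,w_J)$ on the right. The left Riemann problem has no wave of negative speed, so its trace is the ghost state and satisfies (2). The right one is a scalar Riemann problem with constant $w$, so its trace satisfies (3).

Each time step has three stages.

1. Solve the Riemann problems and sample at a random point in each cell.
2. Add $\Delta t\,F$ to both $v$ and $w$ in each cell. This preserves $\rho$.
3. Update $Z$ by the boundary flows, and then update $d$, $u$ and the ghost states.

For (17), the increment of $d$ is $y-d$ clipped to $[-\kappa\Delta t,\kappa\Delta t]$. For (6), $d$ is the integral of the gain errors against $(\tilde w,\tilde v)$.

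*Bounds.* Constants here may depend on the initial state and the gains. Since $F\ge-v/\tau$, the speed stays above $e^{-2/\tau}\min\{\inf v(\cdot,0),u_{\min}\}$. The inlet values of $w$ are then bounded, and stage 2 does not increase $|w|$. So $w$, $F$ and $v$ are bounded in turn. This confines the states to a compact set, and we fix $\Delta t/\Delta x$ so that neighboring Riemann fans do not meet.

Let $Y=A\,\mathrm{TV}(v)+\mathrm{TV}(w)$, including the ghost states, where $A\ge1$ bounds $|g'|$ on the range of $v_0$. Stage 1 does not increase $Y$. Stage 2 adds at most $C\Delta t(1+Y)$.

In stage 3, the new $v_0$ lies between the old $v_0$ and the new $v_1$. So $\mathrm{TV}(v)$ drops by $|\Delta v_0|$, which compensates for the increase of $\mathrm{TV}(w)$. The right ghost state adds at most $A|\Delta u|$. This is $O(\Delta t)$ for (17), and $O(\Delta t(1+Y))$ for (6). Hence $Y$ is bounded. For (17), the bounds on $v$, $w$, $Y$ and the wave speeds do not depend on a low-density cutoff of $V$.

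*The limit.* By Helly's theorem, a subsequence converges in $L^1$, and hence in $L^2$, uniformly in time. Then $Z$, $y$, $d$ and $u$ converge uniformly along a further subsequence. For (17), the limit $d$ is $\kappa$-Lipschitz and has slope $\pm\kappa$ on the open set where $\pm(y-d)>0$, as required.

For any Lipschitz function of the state and any smooth test function, the sampling errors are $O(\Delta x)$ per step and, up to $O(\Delta x^2)$, have conditional mean zero. As in Glimm's argument, their sum tends to zero almost surely along a subsequence. This holds also for test functions that do not vanish at $x=0,L$. We apply it to $\rho$, $\rho w$ and $\zeta^\pm$ with rational constants $k$.

The limit therefore satisfies (1), has inflow $q^\star$, and has $Z=z(L,\cdot)$. It also satisfies $\partial_t\zeta^\pm+\partial_x\psi^\pm\le C$. By strict convexity of $S$, this excludes upward jumps of $v$.

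Finally, the scheme has $\psi^+=0$ at the inlet for $k\ge v_c$, and $\psi^\pm\ge0$ at the outlet where $\pm(k-u)>0$. Concentrate the test functions at the boundary. At the inlet, the limit trace has $\psi^+\le0$ for all $k\ge v_c$. Since $g$ increases beyond $v_c$, the sign of (10) forces $v\le v_c$. At the outlet, the limit trace has $\psi^\pm\ge0$ where $\pm(k-u)>0$, which is (3). ∎
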